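# An Exact Universal Bound for Causal Structure Learning without Causal Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC). Porwal, Srivastava and Sinha showed that the MEC still determines, within a factor of two, how many single-node interventions are needed to verify any of its members. Their result assumes causal sufficiency. We remove this assumption and find that the bound becomes exact.

Say that a set of interventions *certifies* a diagram if, under faithfulness, its outcomes exclude all competing explanations, including those with hidden confounders, feedback or off-target effects. We characterize the intervention sets that certify a DAG. As a consequence, every DAG in an MEC on $n$ nodes needs exactly $n-\rho$ single-node interventions, where $\rho$ counts the maximal sets consisting of a node and its parents. The optimal set of targets is unique. We also determine the exact number of interventions of unrestricted size.

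We then extend the characterization to maximal ancestral graphs, which may themselves contain confounders. In every equivalence class of such graphs, all members with the fewest confounded pairs need exactly the same number of single-node interventions. Over all members of one class, the number can be as small as $1$ and as large as $n$.

## 1 Introduction

A causal DAG asserts more than the directions of its edges. It also asserts that no two variables share an unmeasured cause and that there is no feedback. Together with the absence of selection bias, these assertions are known as *causal sufficiency*. Predictions of causal effects from the DAG depend on them.

The sharpest results on how many experiments are needed to learn a DAG take causal sufficiency for granted. The competitors of the true DAG are then just the other DAGs in its MEC, and experiments only have to orient edges. An experimenter who is unwilling to make the assumption must also exclude every confounded or cyclic system that fits the data. We ask how many experiments this takes.

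**Universal Bounds.** Squires et al. (2020) called a lower bound on the number of interventions *universal* if it depends only on the MEC, and holds for every DAG in it and every method of choosing interventions. Such a bound is available before any experiment is run.

Porwal, Srivastava and Sinha (2022) found one that is tight up to a constant. Let $r$ be the total number of maximal cliques in the undirected components of the essential graph that represents the MEC. They proved that the smallest set of single-node, or *atomic*, interventions that orients the MEC has size between $\lceil (n-r)/2\rceil$ and $n-r$. Some gap is unavoidable, because the optimum varies within an MEC.

One might expect hidden variables and feedback to widen this gap. We show that they close it.

### 1.1 Our Contributions and Organization of the Paper

The *family* of a node consists of the node and its parents. Our main technical result (Theorem 3.3) says that a set of interventions certifies a DAG if and only if, whenever the family of $a$ is strictly contained in the family of $b$, some intervention targets $a$ but not $b$.

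It follows that **every DAG in an MEC needs exactly $n-\rho$ atomic interventions**, where $\rho$ is the number of maximal families (Theorem 3.5). For DAGs without v-structures we have $\rho=r$, and the set that Porwal et al. used for their upper bound is the unique optimum.

The lower bound holds even for a learner who sees entire distributions: omitting one required target leaves a direct effect unidentified (Section 3.1). The same experiments also exclude selection on the observed variables, provided the inclusion rate in each experiment is known (Section 3.2). In Section 4 we show that interventions of unrestricted size are needed in number exactly $\lceil\log_2 h\rceil$, where $h$ is the length of a longest chain of families.

Section 5 treats data that no DAG need explain. We characterize the intervention sets that certify any maximal ancestral graph (Theorem 5.5). We then prove that **in every equivalence class, all least confounded members need exactly the same number of atomic interventions** (Theorem 5.7). This equality fails for other members. In contrast to $n-\rho$, the common value is in general NP-hard to approximate within a logarithmic factor (Theorem 5.8).

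As in earlier work on universal bounds, we assume faithfulness and unlimited samples.

### 1.2 Related Work

Under causal sufficiency, Choo, Shiragur and Bhattacharyya (2022) showed that a set of interventions verifies a DAG exactly when it separates the endpoints of every covered edge. The atomic optimum is thus a vertex cover number. They also gave an active algorithm within a factor $O(\log n)$ of it. Theorems 3.3 and 5.5 are the counterparts of their characterization without causal sufficiency.

Experiments in the presence of confounders or feedback have mostly been studied through worst-case bounds and particular algorithms (Eberhardt, 2007; Kocaoglu et al., 2017; Addanki et al., 2020; Wang et al., 2022; Mokhtarian et al., 2023; Hou et al., 2026). For linear systems without faithfulness, Hyttinen et al. (2012) require an experiment that targets $a$ but not $b$ for *every* ordered pair $(a,b)$. We represent experiments by indicator nodes, as do Kocaoglu et al. (2019) and Mooij et al. (2020). To our knowledge, these works give neither the exact optimum for each given DAG or ancestral graph nor its invariance over an equivalence class.

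Our closest technical sources are Zhang (2008) and Zhang and Spirtes (2005); see also Tian (2005). The nested pairs of Section 3 are Zhang's *invisible edges*, which he showed to be those that may be confounded. The exposed pairs of Section 5 combine invisibility with the conditions of Zhang and Spirtes for changing an edge mark, and that section builds on their theorems. Section 3 uses a different argument, because their theory does not cover linear feedback.

## 2 Preliminaries

**Graphs.** A *diagram* is a finite graph with directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$. The latter represent hidden common causes. There are no self-loops, but directed cycles are allowed, and a pair of nodes may carry several edges.

We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{sp}(v)$ for its *spouses* (neighbors along bidirected edges), and $\mathrm{an}(v)$ for its ancestors, including $v$. These extend to sets by taking unions. The family of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. We say that $u$ *points into* $v$ if $u\to v$ or $u\leftrightarrow v$.

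A set $B$ is *closed* in $G$ if $\mathrm{pa}(B)\subseteq B$. The *districts* of the induced subgraph $G[B]$ are its connected components under bidirected edges. The *moral graph* of a closed set $B$ is the undirected graph on $B$ formed by the cliques $\Delta\cup\mathrm{pa}(\Delta)$, one for each district $\Delta$ of $G[B]$.

An interior node of a path is a *collider* if both of its edges on the path have arrowheads at it. The path is *open* given $Z$ if all its colliders lie in $\mathrm{an}(Z)$ and none of its other nodes lies in $Z$. Nodes $x,y\notin Z$ are *d-separated* by $Z$ if no path between them is open. The following standard criteria do not require acyclicity.

**Theorem 2.1** (Spirtes, 1995; Richardson, 2003; Forré and Mooij, 2017). *The following are equivalent.*

1. *$Z$ does not d-separate $x$ and $y$.*
2. *Some walk from $x$ to $y$ has all its colliders in $Z$ and all its non-colliders outside $Z$.*
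3. *The moral graph of $\mathrm{an}(\{x,y\}\cup Z)$ has a path from $x$ to $y$ that avoids $Z$.*

Enlarging a closed set can only add edges to its moral graph. This gives the following.

**Observation 2.2.** *If $Z$ d-separates $x$ and $y$, and $B$ is a closed set containing $x$ and $y$, then $Z\cap B$ also d-separates them.*

Acyclic systems and linear systems with feedback obey d-separation. Nonlinear feedback calls for *$\sigma$-separation*, which is d-separation in the *acyclification* of the diagram (Forré and Mooij, 2017; Bongers et al., 2021). Let $C(v)$ be the strongly connected component of $v$. The acyclification has $u\to v$ when $u\in\mathrm{pa}(C(v))\setminus C(v)$. It has $u\leftrightarrow v$ when $C(u)=C(v)$ or a bidirected edge joins $C(u)$ to $C(v)$. It is acyclic, and an acyclic diagram is its own acyclification.

Two diagrams are *equivalent* if they have the same separations. An edge $a\to b$ is *covered* if $\mathrm{pa}(b)=\mathrm{fa}(a)$ and $\mathrm{sp}(a)=\mathrm{sp}(b)$. Any two equivalent DAGs are joined by a sequence of reversals of covered edges (Chickering, 1995).

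**Interventions.** Let $V$ be the set of $n$ observed variables. An *intervention set* $\mathcal I$ is a collection of non-empty subsets of $V$. Observational data are always available and are not counted. For each $I\in\mathcal I$ we introduce an indicator node $F_I$, and we write $\mathcal F$ for the set of these nodes. For a diagram $H$ on $V$, let $H^+$ be obtained by adding $\mathcal F$ and the edges $F_I\to v$ for $v\in I$.

An *explanation* is any diagram $G$ on $V\cup\mathcal F$ in which no indicator has a parent or a spouse, read with either d-separation or $\sigma$-separation. The children of $F_I$ in $G$ are the variables that the experiment really affects. They need not be the intended targets.

The statement "$Z$ separates $x$ and $y$" is *testable* if $y\in V$ and $Z\supseteq\mathcal F\setminus\{x\}$. For $x\in V$, it is a conditional independence in the observational data. For $x=F_I$, it says that experiment $I$ leaves the conditional law of $y$ given $Z\cap V$ unchanged. *Faithfulness* means that the testable statements true of the data are exactly those true of the real explanation. Interventions may be perfect or soft, and no relation is assumed between the mechanisms installed in different experiments.

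**Definition 2.3.** An explanation is *consistent* with $H^+$ if the two agree on all testable statements. The set $\mathcal I$ *certifies* $H$ if every explanation consistent with $H^+$ is a subgraph of $H^+$. We write $\nu(H)$ for the smallest number of atomic interventions that certify $H$.

Thus, whatever the true system is, a certifying set either contradicts a prediction of $H$ or establishes that $H$ is a valid causal diagram for it.

## 3 Exact Universal Bound

We first identify the pairs of nodes that require an experiment.

**Definition 3.1.** A pair $(a,b)$ in a DAG is *nested* if $\mathrm{fa}(a)\subsetneq\mathrm{fa}(b)$, or equivalently $\mathrm{fa}(a)\subseteq\mathrm{pa}(b)$. Let $N(D)$ be the set of nodes $a$ for which some pair $(a,b)$ is nested in $D$. Let $\rho(D)$ be the number of inclusion-maximal families of $D$.

**Observation 3.2.** *Equivalent DAGs have the same maximal families, and $|N(D)|=n-\rho(D)$.*

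*Proof.* Reversing a covered edge $a\to b$ with $\mathrm{pa}(a)=P$ replaces the families $P\cup\{a\}$ and $P\cup\{a,b\}$ by $P\cup\{b\}$ and $P\cup\{a,b\}$. No other family changes, so the maximal ones are preserved. Distinct nodes of a DAG have distinct families, and $N(D)$ consists of the nodes whose family is not maximal. ∎

The first assertion is also contained in the invariance of the characteristic imset (Studený et al., 2010). It lets us compute $\rho$ from any member of the MEC.

**Theorem 3.3.** *An intervention set $\mathcal I$ certifies a DAG $D$ if and only if, for every nested pair $(a,b)$ of $D$, some $I\in\mathcal I$ contains $a$ but not $b$. In that case $D^+$ is the only explanation consistent with $D^+$.*

The condition says precisely that no pair of nodes of $V$ is nested in $D^+$. The main step is to show that this forces the causal order.

Fix a topological ordering $v_1,\dots,v_n$ of $D$, place the indicators before it, and put $A_i=\mathcal F\cup\{v_1,\dots,v_i\}$. If $x$ precedes $y\in V$ and they are not adjacent in $D^+$, then the other predecessors of $y$ separate them in $D^+$. This statement is testable.

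**Lemma 3.4.** *Suppose that no pair of nodes of $V$ is nested in $D^+$. Let $G$ be an explanation that is consistent with $D^+$ under d-separation. Then every $A_i$ is closed in $G$.*

*Proof.* The set $A_0$ is closed by definition. Assume that $A=A_{i-1}$ is closed in $G$, and put

$$u=v_i,\qquad R=\mathrm{an}_G(u)\setminus A_i,\qquad B=A_i\cup R .$$

Then $B$ is closed in $G$. Let $\Gamma$ be its moral graph. Suppose that $R\ne\emptyset$, and let $y$ be the first node of $R$ in the ordering. We show that $(u,y)$ is nested in $D^+$, which is a contradiction.

*Step 1: $R$ induces a connected subgraph of $\Gamma$.* Every node of $R$ has a directed path to $u$ in $G$. This path cannot enter the closed set $A$, so it stays in $R$ until its last step. The parents of $u$ are pairwise adjacent in $\Gamma$, and the claim follows. In particular, $u$ has a parent $w\in R$ in $G$.

*Step 2: every $x\in\mathrm{fa}_{D^+}(u)$ has a $\Gamma$-neighbor in $R$.* For $x=u$, take $w$. Otherwise $x\in A$ is adjacent to $u$ in $D^+$. By consistency, $B\setminus\{x,u\}$ does not separate $x$ and $u$ in $G$. They are therefore adjacent in $\Gamma$, so both lie in $\Delta\cup\mathrm{pa}_G(\Delta)$ for some district $\Delta$ of $G[B]$.

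If $\Delta$ meets $R$, we are done. Otherwise $\Delta\subseteq A\cup\{u\}$. Since $u$ has no child in $A$, we have $u\in\Delta$. Then $w\in\mathrm{pa}_G(\Delta)$ is the required neighbor.

*Step 3: every $x\in\mathrm{fa}_{D^+}(u)$ has a directed path to $y$ in $D^+$ with no interior node in $B$.* We have $\mathrm{an}_G(A_i\cup\{y\})=B$. By Steps 1 and 2, the set $A_i\setminus\{x\}$ does not separate $x$ and $y$ in $G$. This statement is testable, so $D^+$ has a path from $x$ to $y$ that is open given $A_i\setminus\{x\}$.

Let $t$ be the last node of this path in $A_i$. As $A_i$ is closed in $D^+$, the next edge is directed out of $t$. Thus $t$ is not a collider, which forces $t=x$. The later nodes are not ancestors of the conditioning set, so none is a collider, and the path is directed. Its interior nodes lie outside $A_i$ and precede $y$. By the choice of $y$, they lie outside $B$.

*Step 4: every $x\in\mathrm{fa}_{D^+}(u)$ is a parent of $y$ in $D^+$.* Otherwise some testable statement "$Z$ separates $x$ and $y$" holds in $D^+$, and hence in $G$. By Observation 2.2, $Z\cap B$ separates them in $G$. This statement is also testable, since $\mathcal F\subseteq B$, so it holds in $D^+$. But the path from Step 3 is open given $Z\cap B$.

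Step 4 says that $(u,y)$ is nested in $D^+$. Hence $R=\emptyset$. ∎

*Proof of Theorem 3.3.* Suppose that the condition holds, and let $G$ be consistent with $D^+$ under d-separation. Nodes adjacent in $G$ cannot be separated, so they are adjacent in $D^+$. By Lemma 3.4, every directed edge of $G$ is therefore an edge of $D^+$.

Next, if $v\in V$ has no earlier spouse in $G$, then every edge $c\to v$ of $D^+$ is present in $G$. Otherwise the other predecessors of $v$ would separate $c$ and $v$ in $G$, but not in $D^+$.

Suppose that $G$ has a bidirected edge $a\leftrightarrow b$ with $a$ before $b$. Choose it with $b$ as early as possible. Then $a\to b$ in $D^+$. As $(a,b)$ is not nested in $D^+$, some parent $c$ of $a$ is not adjacent to $b$ there. The node $a$ has no earlier spouse, so $G$ contains $c\to a\leftrightarrow b$. This path is open given the predecessors of $b$ other than $c$. That set separates $c$ and $b$ in $D^+$, a contradiction. So $G$ has no bidirected edges, and $G=D^+$.

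If $G$ is read with $\sigma$-separation, this argument shows that its acyclification is $D^+$. A directed cycle in $G$ would put a bidirected edge in the acyclification. Hence $G$ is acyclic, and again $G=D^+$.

Conversely, let $a,b\in V$ form a nested pair in $D^+$, and add the edge $a\leftrightarrow b$. The closed sets do not change. The only new district is $\{a,b\}$, and its clique is $\mathrm{fa}_{D^+}(b)$. So no moral graph changes. The new explanation is consistent with $D^+$ and is not a subgraph of it. ∎

For atomic interventions, the condition of Theorem 3.3 says that every node of $N(D)$ is targeted. Observation 3.2 now gives the universal bound.

**Theorem 3.5.** *Let an MEC on $n$ nodes have $\rho$ maximal families, and let $D$ be any DAG in it. A set of atomic interventions certifies $D$ if and only if it targets every node of $N(D)$. In particular,*

$$\nu(D)=n-\rho .$$

### 3.1 Tightness of the Universal Bound

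The lower bound applies to active and randomized learners. Suppose that a learner sees the testable statements for its chosen atomic experiments, and errs with probability at most $\delta$ on every system. Let $(a,b)$ be nested. Until it targets $a$, the learner receives the same answers from $D$ as from $D$ with $a\leftrightarrow b$ added. It therefore outputs $D$ without targeting $a$ with probability at most $\delta$. When $D$ is true, it targets $a$ with probability at least $1-2\delta$, and so performs at least $(1-2\delta)(n-\rho)$ experiments in expectation.

Nor can the bound be avoided by using more of the data than the testable statements. Consider any model $X_v=f_v(X_{\mathrm{pa}(v)},U_v)$ on $D$ with independent noises, in which an experiment replaces the equations of its targets. The construction below is the standard one for invisible edges (compare Evans, 2016).

**Proposition 3.6.** *Let $(a,b)$ be nested, and suppose that every $I\in\mathcal I$ containing $a$ also contains $b$. Replace $f_b$ by any function $g(X_{\mathrm{pa}(b)},U_a,U_b)$ that equals $f_b$ whenever $X_a=f_a(X_{\mathrm{pa}(a)},U_a)$. The new model has the same distribution as the old one, both observationally and in every experiment of $\mathcal I$.*

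*Proof.* If $b$ is targeted, the two models have identical equations. Otherwise $a$ is not targeted either. The equation for $X_a$ then holds, and $g$ takes the same value as $f_b$. ∎

Since $\mathrm{fa}(a)\subseteq\mathrm{pa}(b)$, the arguments of $g$ determine whether the equation for $X_a$ holds. In a linear model we may thus take

$$g=f_b+t\,\bigl(X_a-f_a(X_{\mathrm{pa}(a)},U_a)\bigr)$$

for any real $t$. The data then put no restriction at all on the direct effect of $a$ on $b$.

### 3.2 Selection Bias

Now let an explanation contain one more node $s$, without children, indicating whether a unit is recorded. The statements seen in the data then have $s$ added to the conditioning set.

Recorded data alone need not expose selection. For example, an experiment on $a$ yields the same statements for $a\to b$ as for $a\to s\leftarrow b$. Suppose, however, that the fraction of units recorded is known in each regime. We can then also test whether $F_I$ is separated from $s$ by the other indicators.

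**Proposition 3.7.** *Let $D$ have no isolated nodes, and let $\mathcal I$ certify $D$. Let $G$ be an explanation with selection that agrees with $D^+$ on all testable statements when $s$ is conditioned on. Suppose that each indicator is separated from $s$ by the others. Then $s$ has no parents, and deleting it leaves $D^+$.*

*Proof.* As before, passing to the acyclification reduces the claim to d-separation. By hypothesis, no indicator is an ancestor of $s$.

Suppose that $v\in V$ is a parent of $s$. In $D$, the node $v$ has a parentless ancestor $a$. As $a$ is not isolated, it has a child, so $a\in N(D)$ and some $I\in\mathcal I$ contains $a$. The other indicators therefore do not separate $F_I$ from $v$ in $D^+$. In $G$, however, $F_I$ is isolated in the moral graph of $\mathrm{an}(\{v,s\}\cup\mathcal F)$, a contradiction.

So $s$ has only bidirected edges. By Theorem 2.1, conditioning on $s$ has the same effect as deleting it and joining its spouses pairwise by bidirected edges. The resulting explanation equals $D^+$ by Theorem 3.3. ∎

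Any remaining selection is thus unaffected by the variables and the experiments. It only determines which population is studied.

### 3.3 Comparison with Known Bounds

In a DAG without v-structures, families are cliques and every clique lies in the family of its last node. So $\rho=r$, and $N(D)$ is the set of nodes that are not sinks of maximal cliques. This is the set that Porwal et al. (2022) proved to be within a factor of two of optimal under causal sufficiency.

*Example 1.* Take a triangle $a,b,c$ and a fourth node $p$ adjacent to $a$. Let $D_1$ and $D_2$ be its orientations by the orderings $(b,a,c,p)$ and $(p,a,b,c)$. These DAGs are equivalent. Under causal sufficiency they need one and two interventions respectively. Without it both need two, since $N(D_1)=\{b,a\}$ and $N(D_2)=\{p,b\}$.

*Example 2.* Let $n-1\ge2$ non-adjacent nodes have one common child. This DAG is alone in its MEC, so under causal sufficiency it needs no experiment. Here $\rho=1$, and certifying it takes $n-1$.

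*Example 3.* A tree directed away from its root has $\rho=n-1$. One experiment on the root excludes confounding and feedback everywhere in the tree.

When $D$ is not known in advance, one can run the algorithm of Choo et al. (2022) to obtain a candidate and then apply Theorem 3.5 to it. If the true system is a DAG and the experiments hit their intended targets, this finds and certifies it with $n-\rho+O((n-r)\log n)$ atomic interventions. Under faithfulness it never certifies a wrong DAG.

## 4 Multi Node Interventions

Under causal sufficiency, one well-chosen intervention of unrestricted size verifies any DAG (Porwal et al., 2022). This is no longer so in our setting. Let $h$ be the largest number of families of $D$ that form a chain under inclusion. It is at most one more than the maximum in-degree.

**Theorem 4.1.** *The smallest intervention set that certifies $D$ has exactly $\lceil\log_2h\rceil$ members. If each intervention has at most $k$ targets, the smallest size lies between $\lceil(n-\rho)/k\rceil$ and $(n-\rho)/k+h-1$.*

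*Proof.* By Theorem 3.3, the $h$ nodes of a chain must have distinct patterns of membership in the interventions. Hence $2^{|\mathcal I|}\ge h$.

For the converse, let $\ell(v)\in\{0,\dots,h-1\}$ be the largest size of a chain of families strictly containing $\mathrm{fa}(v)$. Write these numbers with $\lceil\log_2h\rceil$ bits, and let $I_j$ be the set of nodes whose $j$th bit is $1$. If $(a,b)$ is nested, then $\ell(a)>\ell(b)$. The most significant bit on which they differ gives an intervention containing $a$ but not $b$.

With at most $k$ targets, the lower bound holds because each node of $N(D)$ must be targeted. For the upper bound, split each of the sets $\{v:\ell(v)=j\}$, $1\le j\le h-1$, into as few groups of size at most $k$ as possible. These sets partition $N(D)$, and none contains a nested pair. ∎

The number $\lceil\log_2 h\rceil$ is not universal. In Example 1, $h=3$ for $D_1$ and $h=2$ for $D_2$.

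## 5 Diagrams with Hidden Confounders

We now allow confounders in the diagram to be certified. In this section, explanations are read with $\sigma$-separation, which includes all acyclic explanations, and there is no selection. For DAGs this leaves $\nu$ unchanged, since the competitor constructed in Theorem 3.3 is acyclic.

A diagram is *ancestral* if no node points into one of its own ancestors. A path is *inducing* if each interior node is a collider and an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is an ancestral diagram with no inducing path between non-adjacent nodes. We call a MAG *least confounded* if no equivalent MAG has fewer bidirected edges. If a class contains a DAG, its least confounded members are its DAGs.

A path on three nodes is *unshielded* if its ends are not adjacent. A path $(x,q_1,\dots,q_p,a,b)$ with $p\ge1$ is *discriminating* for $a$ if $x$ is not adjacent to $b$, and each $q_i$ is a collider and a parent of $b$. An edge $a\to b$ is *visible* if some node not adjacent to $b$ has a path to $a$ that ends in an arrowhead at $a$, and whose interior nodes, if any, are colliders and parents of $b$. We use the following known results.

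**Theorem 5.1.**

1. (Richardson and Spirtes, 2002.) *Every acyclic diagram $G$ is equivalent to a MAG, called its MAG, defined as follows. Two nodes are adjacent when no set separates them in $G$. The edge is $u\to v$ when $u\in\mathrm{an}_G(v)$, and is bidirected when neither node is an ancestor of the other.*
2. (Spirtes and Richardson, 1997.) *Two MAGs are equivalent if and only if they have the same adjacencies and the same unshielded colliders, and on each path that is discriminating for a node in both, that node is a collider in both or in neither.*
3. (Zhang, 2008.) *If $a\to b$ is visible in the MAG of $G$, then $G$ does not contain $a\leftrightarrow b$.*
4. (Zhang and Spirtes, 2005.) *Equivalent MAGs are joined by a sequence of equivalent MAGs in which each step changes one edge from directed to bidirected, or conversely.*
5. (Zhang and Spirtes, 2005, in their treatment of loyal equivalent graphs.) *Every class has a member whose bidirected edges are present in all members. Any two such members are joined, within the class, by reversals of covered edges.*

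The members in item 5 are precisely the least confounded ones.

**Definition 5.2.** Let $a$ point into $b$. Let $K(a,b)$ be the district of $a$ in the subgraph induced by $\mathrm{pa}(b)\cup\{a\}$. The pair $(a,b)$ is *exposed* if $K=K(a,b)$ satisfies

$$\mathrm{pa}(K)\subseteq\mathrm{pa}(b)\qquad\text{and}\qquad \mathrm{sp}(K)\subseteq K\cup\mathrm{sp}(b)\cup\{b\}.\tag{1}$$

In a DAG we have $K(a,b)=\{a\}$, and the exposed pairs are the nested ones. The next lemma shows that an exposed pair can hide an extra edge.

**Lemma 5.3.** *In any diagram $H$, let $a$ point into $b$. Suppose that (1) holds for some $K$ with $a\in K\subseteq\mathrm{pa}(b)\cup\{a\}$. Let $H'$ be $H$ with both $a\to b$ and $a\leftrightarrow b$ present. Then $H$ and $H'$ have the same d-separations.*

*Proof.* Fix $x,y,Z$ and let $B=\mathrm{an}_H(\{x,y\}\cup Z)$. If $b\notin B$, the relevant subgraph does not change. Suppose that $b\in B$. Since $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$, the corresponding set of ancestors in $H'$ is $B'=B\cup\{a\}$.

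Let $\Delta$ be the district of $b$ in $H[B]$, and let $C=\Delta\cup\mathrm{pa}_H(\Delta)$ be its clique. By the second part of (1), the district of $b$ in $H'[B']$ lies between $\Delta\cup\{a\}$ and $\Delta\cup K$. By the first part, and since $K\setminus\{a\}\subseteq\mathrm{pa}(b)$, its clique is $C\cup\{a\}$. This contains the clique of every district of $H[B]$ that was absorbed. All other districts and their parents are unchanged.

If $a\in B$, then $a\in C$, and the two moral graphs coincide. Otherwise the new moral graph is the old one with one extra node $a$ joined to the clique $C$. This creates no new connection between $x$ and $y$. ∎

**Lemma 5.4.** *Let $a$ point into $b$ in a MAG, and suppose that $(a,b)$ is not exposed.*

1. *If the edge is $a\to b$, then it is visible.*
2. *Switching the edge between $a\to b$ and $a\leftrightarrow b$ does not give an equivalent MAG.*

*Proof.* Write $K=K(a,b)$. For item 1 we have $K\subseteq\mathrm{pa}(b)$. Let $c$ be a parent or spouse of some $k\in K$ that violates (1). Then $c\ne b$, and $c$ is not a parent of $b$, because a spouse of $K$ that is a parent of $b$ lies in $K$. The edge $b\to c$ is impossible, as $c$ would point into its ancestor $k$. The edge $c\leftrightarrow b$ is impossible too: a parent of $k$ is an ancestor of $b$, and a violating spouse is not in $\mathrm{sp}(b)$.

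Thus $c$ is not adjacent to $b$. The edge from $c$ to $k$, followed by a bidirected path from $k$ to $a$ inside $K$, shows that $a\to b$ is visible.

For item 2, suppose that the version $H_1$ with $a\to b$ and the version $H_2$ with $a\leftrightarrow b$ are equivalent MAGs. The set $K$ is the same in both. Also $a\notin\mathrm{pa}(K)$, since $H_2$ is ancestral. So (1) fails in both, and item 1 applies to $H_1$. Append $b$ to the path found there. The resulting path is unshielded, or discriminating for $a$, in both graphs. The node $a$ is a collider on it only in $H_2$, which contradicts Theorem 5.1(2). ∎

**Theorem 5.5.** *An intervention set $\mathcal I$ certifies a MAG $H$ if and only if, for every exposed pair $(a,b)$ of $H$, some $I\in\mathcal I$ meets $K(a,b)$ and does not contain $b$.*

To apply Theorem 5.1(4), we must prevent changes to the edges at indicators. For an explanation $M$, let $M^*$ be obtained by attaching to each $F_I$ a chordless bidirected 4-cycle through $F_I$ and three new nodes. The following lemma is proved in Appendix A.

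**Lemma 5.6.** *Let $H$ be a MAG, and let $M$ be an explanation that is a MAG and is consistent with $H^+$. Then $M^*$ and $(H^+)^*$ are equivalent MAGs.*

*Proof of Theorem 5.5.* Indicators have no spouses, so for $a,b\in V$ the set $K(a,b)$ is the same in $H$ and $H^+$. The condition of the theorem therefore says that no pair of nodes of $V$ is exposed in $H^+$. If it fails, Lemma 5.3 gives a consistent explanation with an extra edge. This explanation is acyclic, since $b$ is not an ancestor of $a$.

Suppose that the condition holds. We first claim that every acyclic explanation $G$ consistent with $H^+$ has $H^+$ as its MAG.

Let $M$ be the MAG of $G$. The empty set separates an indicator from each of its non-descendants, so all edges of $M$ at an indicator are directed out of it. Hence $M$ is a consistent explanation, and Lemma 5.6 applies.

The graph $(H^+)^*$ has no exposed pair $(a,b)$. If $a\in V$, then $b\in V$, and this is our hypothesis. If $a\notin V$, one of the two spouses of $a$ on its 4-cycle is distinct from $b$ and not adjacent to it, which violates (1). By Lemma 5.4(2) and Theorem 5.1(4), the graph $(H^+)^*$ is alone in its class. So $M=H^+$, proving the claim.

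Now let $G$ be any consistent explanation, and let $G'$ be its acyclification. Suppose that distinct nodes $u,w$ lie in one strongly connected component of $G$. In $G'$ they are spouses, with the same parents and the same other spouses, and neither is an ancestor of the other. By Lemma 5.3 with $K=\{u\}$, adding $u\to w$ to $G'$ gives another consistent acyclic explanation. Its MAG has $u\to w$, whereas that of $G'$ has $u\leftrightarrow w$. This contradicts the claim.

So $G$ is acyclic and its MAG is $H^+$. Every directed edge of $G$ is then an edge of $H^+$. The ends of a bidirected edge of $G$ lie in $V$ and are adjacent in $H^+$. If the edge between them were directed in $H^+$, it would be visible by Lemma 5.4(1), contrary to Theorem 5.1(3). Thus $G$ is a subgraph of $H^+$. ∎

Since $b\notin K(a,b)$, a set of atomic targets certifies $H$ exactly when it meets $K(a,b)$ for every exposed pair. This gives the general form of the universal bound.

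**Theorem 5.7.** *All least confounded members of an equivalence class of MAGs have the same value of $\nu$.*

*Proof.* By Theorem 5.1(5) and symmetry, it suffices to show that $\nu(H')\le\nu(H)$ when the MAG $H'$ arises from the MAG $H$ by reversing a covered edge $a\to b$. Put $P=\mathrm{pa}_H(a)$ and $Q=\mathrm{sp}(a)=\mathrm{sp}(b)$. These sets are disjoint.

Let $T$ be a set of atomic targets that certifies $H$. The pair $(a,b)$ is exposed with $K(a,b)=\{a\}$, so $a\in T$. Let $T'$ be the image of $T$ under the transposition of $a$ and $b$. Then $b\in T'$. Take an exposed pair $(x,y)$ of $H'$ and put $K=K_{H'}(x,y)$. We show that $T'$ meets $K$, and may assume that $b\notin K$.

*Case 1: $y\notin\{a,b\}$ and $a\notin K$.* The parents and spouses of $y$ and of the nodes of $K$ are the same in both graphs. So $(x,y)$ is exposed in $H$ with the same set $K$. Then $T$ meets $K$, and so does $T'$.

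*Case 2: $y\notin\{a,b\}$ and $a\in K$.* Since $b\to a$ in $H'$, condition (1) gives $b\to y$. A spouse of $a$ in $K$ would also be a spouse of $b$, and would put $b$ in $K$. Hence $K=\{a\}$, $x=a$, and no node of $Q$ is a parent of $y$. It follows that $K_H(b,y)=\{b\}$.

By (1), $P\subseteq\mathrm{pa}(y)$ and $Q\subseteq\mathrm{sp}(y)\cup\{y\}$. Further, $a$ points into $y$ and is an ancestor of $y$ in $H$, so $a\to y$. Thus $(b,y)$ is exposed in $H$. Therefore $b\in T$, and $a\in T'\cap K$.

*Case 3: $y\in\{a,b\}$.* We have $x\ne b$, and $a$ does not point into $b$ in $H'$, so $x\in P\cup Q$. Suppose that $x\in Q$. If $y=a$, then $b\in K$. If $y=b$, then the spouse $a$ of $x$ violates (1). Both are excluded, so $x\in P$.

Neither $a$ nor $b$ is a parent or spouse of a node of $P$. Hence $K$ is the district of $x$ in $H[P]$, and (1) reads $\mathrm{pa}(K)\subseteq P$ and $\mathrm{sp}(K)\subseteq K\cup Q$. So $(x,a)$ is exposed in $H$ with the same set $K$. Again $T$, and hence $T'$, meets $K$. ∎

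Finally, we show that the restriction to least confounded members is needed, and that no efficiently computable formula like $n-\rho$ should be expected in general.

**Theorem 5.8.**

1. *For every $n\ge3$, there are equivalent MAGs on $n$ nodes with $\nu=1$, $\nu=n-1$ and $\nu=n$.*
2. *The number $\nu(H)$ can be approximated within a factor $1+2\ln n$ in polynomial time. For some $c>0$, it is NP-hard to approximate within $c\log n$, even for least confounded $H$.*

*Proof.* For item 1, note that all complete MAGs on $\{1,\dots,n\}$ are equivalent. A complete DAG has $\nu=n-1$. If all edges are bidirected, every pair is exposed with $K(a,b)=\{a\}$, so $\nu=n$.

Now take $i\leftrightarrow i+1$ for all $i<n$, and $i\to j$ whenever $j\ge i+2$. This is a complete MAG, and $1\in K(i,j)$ for all $i<j$. No pair $(i+1,i)$ is exposed: the parent $i-1$ of $i+1$ violates (1) when $i\ge2$, and the spouse $3$ of $2$ violates it when $i=1$. So one intervention on node $1$ certifies this graph. At least one is needed, as its class has other members.

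For item 2, the greedy algorithm for hitting at most $n^2$ sets gives the stated ratio. For hardness we reduce from hitting set, which is NP-hard to approximate within a logarithmic factor (Raz and Safra, 1997). After taking all forced elements, we may assume that every set has at least two elements.

Create two non-adjacent *twins* for each element and for each set. Direct an edge from each copy of an element to each copy of a set containing it. Join all other pairs of non-twins by bidirected edges. The resulting diagram $H$ is ancestral. Twins have the same proper ancestors, so an inducing path between twins would begin with a node pointing into its own ancestor. Thus $H$ is a MAG.

Each arrowhead of a bidirected edge lies in an unshielded collider whose ends are twins. By Theorem 5.1(2), the bidirected edges occur in every member of the class, so $H$ is least confounded.

If $u\leftrightarrow v$, the twin of $v$ violates (1), so $(u,v)$ is not exposed. If $u\to v$ and $v$ is a copy of the set $S$, then $K(u,v)$ consists of all copies of the elements of $S$. These have no parents, and their other spouses are all spouses of $v$, so the pair is exposed. By Theorem 5.5, $\nu(H)$ is the size of a smallest hitting set. ∎

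## 6 Conclusion

Once causal sufficiency has to be established by experiment, the observational equivalence class determines exactly how many atomic interventions are needed to certify any of its least confounded members. For a class of DAGs this number is $n-\rho$. Hidden confounding alone forces this cost, and feedback and off-target effects add nothing to it.

Two questions remain open. Theorem 3.3 covers cyclic competitors under both separation criteria, whereas we have proved Theorem 5.5 only under $\sigma$-separation. It would also be useful to know how many samples are needed when faithfulness holds with a quantitative margin.

## Appendix A: Proof of Lemma 5.6

*The graphs are MAGs.* The diagram $H^+$ is ancestral, and no indicator can be a collider. Suppose that an inducing path from an indicator to a node $y$ has an interior node. Indicators have no proper ancestors, so its last interior node is an ancestor of $y$ into which $y$ points. This is impossible, and hence $H^+$ is a MAG.

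Attaching the 4-cycles keeps both graphs ancestral. The new nodes have no children, so they are not interior to any inducing path. An indicator can be a collider only between two new nodes. These would have to be the endpoints, and the indicator is an ancestor of neither. So $M^*$ and $(H^+)^*$ are MAGs.

*Equivalence with at most one indicator.* Let $W$ be $V$, or $V\cup\{F_I\}$ for some $I$. The graphs $M[W]$ and $H^+[W]$ are MAGs, since an inducing path in an induced subgraph is inducing in the whole graph.

Conditioning on an indicator has the same effect as deleting it. By consistency, $M[V]$ and $H$ are therefore equivalent. For $W=V\cup\{F_I\}$, the two graphs likewise agree on all statements in which $F_I$ is an endpoint or is conditioned on.

It remains to consider $x,y\in V$ and $Z\subseteq V$. Split or join walks at $F_I$ and apply Theorem 2.1(2). This shows that $x$ and $y$ are connected given $Z$ exactly when they are connected given $Z\cup\{F_I\}$, or both are connected to $F_I$ given $Z$. Thus $M[W]$ and $H^+[W]$ are equivalent.

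*Equivalence of the whole graphs.* We check the conditions of Theorem 5.1(2). Indicators are pairwise non-adjacent, so the previous step shows that the adjacencies agree. Every edge with an endpoint outside $V$ has the same type in both graphs.

An unshielded path whose middle node is outside $V$, or whose ends are both indicators, therefore has the same collider status in both. Any other unshielded path lies in one of the sets $W$.

Finally, let $(x,q_1,\dots,q_p,a,b)$ be discriminating in both graphs. As $b$ has a parent, $b\in V$, and its neighbors $q_1,\dots,q_p,a$ lie in $V\cup\mathcal F$. The successor of each $q_i$ on the path points into $q_i$, and no node of $V\cup\mathcal F$ points into an indicator. Hence every $q_i$ lies in $V$, and $x\in V\cup\mathcal F$. If $a$ is an indicator, it is a non-collider in both graphs. Otherwise the path lies in one of the sets $W$, where the two graphs are equivalent. ∎

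## References

- R. Addanki, S. Kasiviswanathan, A. McGregor and C. Musco. Efficient intervention design for causal discovery with latents. *ICML*, 2020.
- S. Bongers, P. Forré, J. Peters and J. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 2021.
- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- D. Choo, K. Shiragur and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.
- F. Eberhardt. *Causation and Intervention*. PhD thesis, Carnegie Mellon University, 2007.
- R. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 2016.
- P. Forré and J. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.
- X. Hou, K. Park and H. Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.
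- A. Hyttinen, F. Eberhardt and P. Hoyer. Learning linear cyclic causal models with latent variables. *JMLR*, 2012.
- M. Kocaoglu, K. Shanmugam and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.
- M. Kocaoglu, A. Jaber, K. Shanmugam and E. Bareinboim. Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*, 2019.
- E. Mokhtarian, S. Salehkaleybar, A. Ghassami and N. Kiyavash. A unified experiment design approach for cyclic and acyclic causal models. *JMLR*, 2023.
- J. Mooij, S. Magliacane and T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 2020.
- V. Porwal, P. Srivastava and G. Sinha. Universal lower bound for causal structure learning with interventions. arXiv:2111.05070. Earlier version in *AISTATS*, 2022.
- R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
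- T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 2003.
- T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 2002.
- P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.
- P. Spirtes and T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*, 1997.
- C. Squires, S. Magliacane, K. Greenewald, D. Katz, M. Kocaoglu and K. Shanmugam. Active structure learning of causal DAGs via directed clique trees. *NeurIPS*, 2020.
- M. Studený, R. Hemmecke and S. Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*, 2010.
- J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. *UAI*, 2005.
- T.-Z. Wang, T. Qin and Z.-H. Zhou. Sound and complete causal identification with latent variables given local background knowledge. *NeurIPS*, 2022.
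- J. Zhang. Causal reasoning with ancestral graphs. *JMLR*, 2008.
- J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.
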